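# Minimum-Norm Deep Networks as Dissipative Dynamical Systems: The Exact Cost of Infinite Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bias of weight decay in very deep networks is described by the least squared parameter norm per layer needed to represent a function. This quantity lies between two integer notions of rank, and its value when they differ is an open problem. In this paper, we compute it for the autoencoding of every finite union of polyhedral cones, in every dimension. The answer is $r-1+\rho_N$. Here $r$ is the dimension of the data, $N$ is the largest number of sheets that meet in codimension one, $\rho_2=1$, and $\rho_N$ for $N\ge3$ is the exponential of the binary entropy of $\frac12+\frac1{2N}$. For example, three rays cost exactly $3/\sqrt[3]{4}$. The formula also holds for forests. For bias-free networks, it covers every polyhedron that generates a cone of dimension at least two. We also determine the singular values of nearly optimal networks, two of which stay away from both zero and one when $N\ge 3$. The proofs treat a feedforward network as a splitting scheme for a dynamical system that contracts volume while preserving the data.

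## 1 Introduction

Training with weight decay favors functions that can be represented with a small parameter norm. The least such norm, called the representation cost, is understood for shallow ReLU networks [15, 18] and for deep linear networks [4]. In the linear case, the cost per layer tends to the rank of the matrix as the depth grows.

For a piecewise linear function $f$, Jacot [7] studied the corresponding limit $R_\infty(f)$ for ReLU and leaky-ReLU networks and proved
$$
\operatorname{Rank}_J(f)\le R_\infty(f)\le \operatorname{Rank}_{BN}(f). \tag{1}
$$
The left side is the largest rank of the Jacobian. The right side, the bottleneck rank, is the least $k$ such that $f$ factors through $\mathbb R^k$ by piecewise linear maps. The upper bound comes from encoding the data in $\mathbb R^k$ and copying them through identity layers, and Jacot conjectured that it is tight. The two ranks already differ on simple data, such as three rays with a common origin.

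Identity layers are not the only way to carry data. Duan, Li, Ji and Cai [5] showed that a plain feedforward network can discretize a dynamical system without additional dimensions, by splitting the motion into linear maps and one-neuron updates of a single coordinate. From this viewpoint, the middle layers may run any dynamics that periodically returns the data to their starting position. If the dynamics contracts the surrounding volume, it can be cheaper than the identity. This leads to the following question:

> *What is the exact cost per layer of carrying a data set through a deep network, and which weights attain it?*

**Contribution.** We answer this question for all polyhedral cones, which need not be convex. They include sparse vectors and all finite unions of subspaces. We also answer it for forests and, for bias-free networks, for every polyhedron not contained in finitely many rays. The cost is a closed-form function of the dimension and one local branching number. It does not depend on the slope of the activation. Our lower bound holds for arbitrary piecewise linear functions at every finite depth, and it identifies the singular values of all networks that approach it. The resulting values are often not integers, so neither rank in (1) describes the limit.

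**Related works.** The closest results are (1) and the finite-depth analysis in [8]. The latter shows that a network of squared norm $kL+O(1)$ with a Jacobian of rank $k$ has, in most layers, $k$ singular values near one and the others near zero. Analogues of (1) are known for convolutional networks [20] and residual networks [3]. Ongie and Parhi [14] extend the lower bound to Lipschitz functions, and Timor, Vardi and Shamir [19] prove a related low-rank bias of the weights. These works do not evaluate $R_\infty$ when the two ranks differ.

Our construction uses the splitting idea of [5]. Its planar building block is a homogeneous version of the Lozi map [11], whose area-preserving relatives are studied in [10]. The moving separators in Section 3.5 adapt the shifting technique of approximation algorithms [2, 6]. Deriving the shape of the weights from a determinant estimate follows [8]. The estimate that we need in place of a determinant is Lemma 4.

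**Outline.** Section 2 states the results and describes the steps of the proof. Section 3 gives the details. Section 4 discusses the limits of the formula, and Section 5 concludes.

## 2 Notations and main results

### 2.1 Neural networks

Fix $\alpha\in(-1,1)$ and let $\sigma(t)=\max(t,\alpha t)$ act coordinatewise. The case $\alpha=0$ is ReLU. A network of depth $L$ with arbitrary finite widths computes $f_\theta(x)=z_L$, where
$$
z_1=W_1x+b_1,\qquad z_l=W_l\sigma(z_{l-1})+b_l,\quad l=2,\dots,L.
$$
Following [7], we define
$$
R_L(f;\Omega)=\inf_{f_\theta=f\text{ on }\Omega}\ \sum_{l=1}^L\big(\|W_l\|_F^2+|b_l|^2\big),\qquad
R_\infty(f;\Omega)=\lim_{L\to\infty}\frac{R_L(f;\Omega)}{L}.
$$
We write $R_\infty(\Omega)$ when $f$ is the identity, and $R^0_\infty(\Omega)$ when all biases are also required to vanish. The existence of these limits is part of our statements.

A *polyhedron* is a finite union of compact convex polytopes. A *PL* map is continuous and has finitely many affine pieces. *Homogeneous* means positively homogeneous of degree one. We put $t_\pm=\max(\pm t,0)$.

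### 2.2 Cones and branching

A *polyhedral cone* $X\subset\mathbb R^d$ is a finite union of finitely generated convex cones. Let $r\ge1$ be its dimension, and triangulate it by simplicial cones. Its *branching number* $N$ is the largest number of $r$-dimensional cones that share an $(r-1)$-dimensional face, or $2$ if this number is smaller than $2$. Subdivision does not change $N$.

A *forest* is a one-dimensional polyhedron without cycles. It has $r=1$, and $N$ is the larger of $2$ and its maximal degree.

Set $\rho_2=1$. For $N\ge3$, define
$$
\omega_\pm=\frac{N\pm1}{2N},\qquad \rho_N=\omega_+^{-\omega_+}\omega_-^{-\omega_-},\qquad s_\pm=\sqrt{\omega_\pm\rho_N}.
$$
Then
$$
s_+^2+s_-^2=\rho_N,\qquad s_+^{N+1}s_-^{N-1}=1,\qquad s_+>1>s_-. \tag{2}
$$
The first values are $\rho_3=3/\sqrt[3]4\approx1.890$, $\rho_4\approx1.938$ and $\rho_5\approx1.960$. The sequence increases to $2$.

**Definition 1 (Books).** Let $N\ge3$. A PL function $f$ on $\Omega$ has an *$(r,N)$-book* if there are vectors $p_1,\dots,p_N$ and $p'_1,\dots,p'_N$, and a nonempty set $U\subset\Omega$, with the following properties.

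1. $U$ is relatively open in an $(r-1)$-dimensional affine space with direction space $E$.
2. $f$ is affine on $U$, and its linear part $A$ is injective on $E$.
3. For $x\in U$ and small $t\ge0$, we have $x+tp_i\in\Omega$ and $f(x+tp_i)=f(x)+tp_i'$.
4. Modulo $AE$, the vectors $p_i'$ are nonzero and span $N$ distinct rays.

### 2.3 The cost of infinite depth

Our main result is the following formula.

**Theorem 1.**

1. *Let $\Omega=X\cap[-1,1]^d$ for a polyhedral cone $X$, or let $\Omega$ be a forest. Let $r$ and $N$ be its dimension and branching number. Then*
$$R_\infty(\Omega)=r-1+\rho_N.$$
*Every injective PL function on $\Omega$, and every PL retraction of a polyhedron onto $\Omega$, has the same cost.*
2. *Let $\Omega$ be any polyhedron whose cone $\mathbb R_+\Omega$ has dimension $r\ge2$ and branching number $N$. Then $R^0_\infty(\Omega)=r-1+\rho_N$.*

The lower bound has a stronger form, valid for general functions. Let $\mathcal W_{r,N}$ be the set of matrices whose nonzero singular values are $s_+$, $s_-$ and $r-1$ ones.

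**Theorem 2.** *If $f$ has an $(r,N)$-book, there is a constant $C_f$ such that every network equal to $f$ on $\Omega$ satisfies*
$$
\sum_{l=1}^L\|W_l\|_F^2\ \ge\ (r-1+\rho_N)L-C_f+\sum_{l=1}^L\operatorname{dist}_F(W_l,\mathcal W_{r,N})^2 .
$$

In the setting of Theorem 1 with $N\ge3$, consider any networks whose cost is within $o(L)$ of the optimum. By Theorem 2, all but $o(L)$ of their layers have singular values $(s_+,1,\dots,1,s_-,0,\dots)+o(1)$.

**Remark 1.** Let $1\le k<d$. Theorem 1 gives the following values.

- The $k$-sparse vectors in $[-1,1]^d$ cost $k-1+\rho_{2(d-k+1)}$.
- Let $x_{(k+1)}$ be the $(k+1)$-th largest coordinate of $x$. The continuous top-$k$ map $x\mapsto((x_i-x_{(k+1)})_+)_i$ on $[0,1]^d$ costs $k-1+\rho_{d-k+1}$.
- A finite union of $r$-dimensional subspaces with pairwise intersections of dimension at most $r-2$ costs exactly $r$ on the cube, however many subspaces there are.

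We now sketch the proof, starting with three rays. For a large integer $T$, put $\beta=2^{T/6}$ and
$$
D=\operatorname{diag}(\beta,\beta^{-2}),\qquad S(x,y)=\big(x_--\beta^{-3}x_+-y,\ x\big).
$$
The map $S\circ D$ contracts area by the factor $\beta^{-1}$, yet it has the periodic orbit
$$
(-\beta^{-1},0)\mapsto(1,-1)\mapsto(0,\beta)\mapsto(-\beta^{-1},0).
$$
By homogeneity, its third iterate fixes three rays pointwise. We split $D$ into $T$ linear layers, each of cost $2^{1/3}+2^{-2/3}=\rho_3$. Up to a linear map, $S$ is a one-neuron update of one coordinate, and its cost stays bounded as $T\to\infty$.

The general case takes three steps.

**Step 1. Carry forests by a periodic splitting scheme.** We construct a similar orbit of period $N$ and run a copy of it at every vertex of a tree.

**Step 2. Show that no other dynamics is cheaper.** We find a potential on $N$-tuples of rays that activations cannot increase. A matrix with leading singular values $s_1,s_2$ multiplies it by at most $s_1^{N+1}s_2^{N-1}$.

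**Step 3. Raise the dimension by splitting a dilation.** After a thin separator is removed, the base of a cone falls into pieces that lie in cones of lower dimension. One more neuron suffices to carry the cone over these pieces, while the coordinates on the separator decay in cheap registers. Moving the separator spreads this loss so thinly that a slight gain repairs it.

## 3 Proof of the results

### 3.1 Preliminary properties of blocks

We use standard facts from PL topology [17]. A PL map on a polyhedron extends to a PL map on the ambient space, and an injective one has a PL inverse on its image. The same holds for homogeneous PL maps on polyhedral cones.

A scalar PL function on $\mathbb R^n$ is a maximum of minima of its affine pieces [16]. Since
$$
t_+=\frac{\sigma(t)+\alpha\sigma(-t)}{1-\alpha^2},\qquad t=\frac{\sigma(t)-\sigma(-t)}{1+\alpha}, \tag{3}
$$
every PL map is computed by a network (see [1]). The network can be taken bias-free if the map is homogeneous.

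**Definition 2 (Blocks and rates).** A *block* of length $m$ is a composition of $m$ maps $z\mapsto\tau(Wz+b)$, where $\tau$ applies either $\sigma$ or the identity to each coordinate. Its *weight* is the sum of the $\|W\|_F^2$, so biases are not counted.

A polyhedron $Y$ has *rate* $c$ if, for each $\varepsilon>0$, there are a PL injection $e:Y\to\mathbb R^n$ and a block of some length $m\ge1$ and weight at most $(c+\varepsilon)m$ that fixes $e(Y)$ pointwise.

A polyhedron with a PL injection into $Y$ inherits the rate of $Y$.

**Proposition 1.** *Blocks have the following properties.*

1. *Multiplying all biases of $B$ by $h\ge0$ gives a block $B_h$ with $B_h(hz)=hB(z)$. Multiplying each matrix by $g>0$ and the $l$-th bias by $g^l$ gives the block $g^mB$.*
2. *In Definition 2, we may assume that all units use $\sigma$.*
3. *If $f$ factors by PL maps through a polyhedron of rate $c$, then $\limsup_L R_L(f;\Omega)/L\le c$.*

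*Proof.* The first property follows from homogeneity.

For the second, add to each identity unit a constant that makes it positive on the compact set $e(Y)$, and compensate in the next bias. Translate $e(Y)$ by the constants added in the last layer, and compensate in the first bias.

For the third, use the first two properties to obtain a block of $\sigma$-units whose squared biases sum to at most $\varepsilon$. Place many copies of it between a fixed encoder and a fixed decoder, merging adjacent affine maps. By (3), fewer than $m$ layers of bounded cost adjust the depth to any large $L$. The total cost is at most $(c+2\varepsilon)L+O(1)$. ∎

### 3.2 Carrying forests by a splitting scheme

**Lemma 1.** *Let $N\ge3$ and $D=\operatorname{diag}(s_+^T,s_-^T)$. For every large integer $T$, there are a homogeneous $(N+1)$-Lipschitz PL map $S:\mathbb R^2\to\mathbb R^2$ and nonzero vectors $v_k$, $k\in\mathbb Z/N$, on distinct rays, such that $S(Dv_k)=v_{k+1}$.*

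*Proof.* Put $\lambda=s_+^{-T/(N-1)}$. By (2), $D=\operatorname{diag}(\lambda^{1-N},\lambda^{N+1})$. For an angle $\varphi$, let
$$
\eta_k=\frac{\sin((N-1-k)\varphi)}{\sin\varphi},\qquad k=0,\dots,N .
$$
The number $\eta_0$ vanishes at $\varphi=\pi/(N-1)$ and is negative just to the right of it. For large $T$, we can therefore choose $\varphi\in(\frac\pi{N-1},\frac\pi{N-2})$ with $\eta_0=-\lambda^N$. Then $\eta_1,\dots,\eta_{N-2}\in(0,N]$, $\eta_{N-1}=0$ and $\eta_N=-1$.

Let $\xi_k=\lambda^{k-1}\eta_k$. Since $\xi_0=\xi_N=-\lambda^{N-1}$, we may read the indices modulo $N$. We have
$$
\xi_{k+1}=2\lambda\cos\varphi\ \xi_k-\lambda^2\xi_{k-1},\qquad 1\le k\le N-1. \tag{4}
$$
Define
$$
v_k=(\xi_k,\lambda^{1-N}\xi_{k-1}),\qquad S(x,y)=\big(2\lambda^N\cos\varphi\ x_++\eta_1x_--y,\ x\big).
$$
The map $S$ is a rotation plus an $N$-Lipschitz map, and $Dv_k=(\lambda^{1-N}\xi_k,\lambda^2\xi_{k-1})$. For $1\le k\le N-1$ we have $\xi_k\ge0$, so (4) gives $S(Dv_k)=v_{k+1}$. Also $Dv_0=(-1,0)$ and $S(-1,0)=(\eta_1,-1)=v_1$.

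The sign patterns of $v_0,v_1,v_{N-1}$ are $(-,0)$, $(+,-)$ and $(0,+)$. The other vectors lie in the open positive quadrant. Their directions are distinct, because $\eta_k^2-\eta_{k-1}\eta_{k+1}=1$ makes $\eta_k/\eta_{k-1}$ strictly decreasing for $2\le k\le N-2$. ∎

To use this orbit at many vertices at once, we need a bound on the cost of extending a map.

**Lemma 2.** *Let a $\kappa$-Lipschitz map to $\mathbb R^2$ be defined on a union of $n$ segments in $\mathbb R^2$ and be affine on each of them. It is computed by a block whose length and weight are bounded in terms of $n,\kappa,\alpha$ only.*

*Proof.* McShane's formula [13] extends each component $\phi$ as
$$
z\mapsto\min_\gamma\ \min_{0\le t\le1}\big(\phi(\gamma(t))+\kappa\|z-\gamma(t)\|_1\big),
$$
where $\gamma$ runs over the affinely parametrized segments. The inner minimum is convex in $z$ and $\kappa$-Lipschitz for $\|\cdot\|_1$. Its epigraph is obtained by eliminating $t$ from six linear inequalities. It is therefore a maximum of boundedly many affine functions whose linear coefficients are bounded by $\kappa$. Now apply (3). The constant terms affect only the biases. ∎

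**Lemma 3.** *Let $N\ge2$. A finite acyclic graph with degrees at most $N$ has rate $\rho_N$.*

*Proof.* For $N=2$ the graph embeds in $\mathbb R$, and one identity unit suffices. For $N\ge3$, we may join its components and assume that it is a tree $Y$. Choose a root, and give each edge a label $k\in\mathbb Z/N$ so that adjacent edges have different labels.

Fix a large $T$ and then a small $\delta>0$. For $j\in\mathbb Z/N$, define $P_j:Y\to\mathbb R^2$ as follows. It maps the root to $0$ and is affine on edges. If an edge with label $k$ joins a vertex $a$ of depth $n$ to its child $b$, then
$$
P_j(b)-P_j(a)=(-\delta)^nv_{k+j}.
$$
Put $\epsilon=(-1)^n$. Every edge at $a$, including the edge to its parent, leaves $P_j(a)$ in the direction $\epsilon v_{k+j}$, where $k$ is its label. So $P_j$ is injective on the closed star of $a$, and on this star
$$
P_{j+1}(x)-P_{j+1}(a)=\epsilon S\big(\epsilon D(P_j(x)-P_j(a))\big). \tag{5}
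$$

We claim that, for small $\delta$, each $P_j$ is injective and
$$
|P_{j+1}(x)-P_{j+1}(y)|\le2(N+1)\,|DP_j(x)-DP_j(y)|\qquad(x,y\in Y). \tag{6}
$$
If $x,y$ lie in a common closed star, this follows from (5).

Otherwise, let $a$ be the vertex of least depth $n$ on the path from $x$ to $y$. Let $x',y'$ be the ends of the part of this path that lies in the closed star of $a$. One of them is a child of $a$, and the other is $a$ or lies on a different edge at $a$. Their images under $P_j$ and $DP_j$ are therefore at distance at least $c\delta^n$. Replacing $x',y'$ by $x,y$ moves all images by at most $C\delta^{n+1}$. The constants $c,C>0$ depend on $T$ and $Y$ but not on $\delta$. The claim follows from (5) applied to $x',y'$.

By (6) and Lemma 2, the map $DP_j(x)\mapsto P_{j+1}(x)$ is computed by a block of length and weight $O(1)$, uniformly in $T$. The map $D$ is a block of length $T$ and weight $\rho_NT$. Composing over $j=0,\dots,N-1$ gives a block that fixes $P_0(Y)$ pointwise. Its weight divided by its length tends to $\rho_N$ as $T\to\infty$. ∎

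### 3.3 A potential for $N$ rays

Call a tuple $P=(p_1,\dots,p_N)$ in a Euclidean space *spread* if its vectors are nonzero and span distinct rays.

**Lemma 4.** *For $N\ge3$ there is a function $\Psi$ on spread $N$-tuples, with values in $(0,\infty)$, that has the following properties whenever the tuples involved are spread.*

1. *If $g$ is homogeneous and $1$-Lipschitz, then $\Psi(gP)\le\Psi(P)$.*
2. *If $M$ is linear with leading singular values $s_1\ge s_2$, then $\Psi(MP)\le s_1^{N+1}s_2^{N-1}\Psi(P)$.*

*Proof.* Let $t_{ij}=\sin\min(\angle(p_i,p_j),\pi/2)$, so that $t_{ii}=0$ and $0<t_{ij}\le1$ for $i\ne j$. Call a pair $i\ne j$ *acute* if $t_{ij}<1$.

A *path* $\pi=(i_1,\dots,i_k)$ is a nonempty sequence of distinct indices. Put
$$
w(\pi)=\prod_{j<k}t_{i_ji_{j+1}},\qquad e(\pi)=t_{i_1i_k}.
$$
Define
$$
F_1=\min_\pi w(\pi),\qquad F_2=\min_{\pi,\pi'}w(\pi)w(\pi')\max\big(e(\pi),e(\pi')\big),
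$$
where the first minimum is over paths through all indices, and the second is over partitions of the indices into two paths. Finally, set
$$
\Psi(P)=\min(F_1,F_2)\prod_{i=1}^N|p_i|^2 .
$$
Since $N\ge3$, one of the two paths in $F_2$ has distinct ends. Hence $\Psi>0$.

*Property 1.* The map $g$ increases neither $|p_i|$ nor
$$
|p_i||p_j|t_{ij}=|p_i|\operatorname{dist}(p_j,\mathbb R_+p_i).
$$
The function $\Psi$ is built by maxima and minima from zero and from terms
$$
\Psi_\Gamma=\prod_i|p_i|^2\prod_{ij\in\Gamma}t_{ij},
$$
where $\Gamma$ is a loopless multigraph with degrees at most two. Each such term is a product of the two kinds of quantities above, so it does not increase.

*Property 2.* We have $s_2>0$, since a line contains only two rays. Let $u$ be a leading right singular vector of $M$ of unit length. Let $\Lambda_\tau$ fix $u$ and multiply $u^\perp$ by $e^{-\tau}$. Then $M=s_1M'\Lambda_\tau$ with $e^{-\tau}=s_2/s_1$ and $\|M'\|_{op}\le1$. Scaling $P$ by $s_1$ multiplies $\Psi$ by $s_1^{2N}$, and $\log\Psi(\Lambda_\tau P)$ is locally Lipschitz in $\tau$. By Property 1, it suffices to prove
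$$
\frac{d}{d\tau}\log\Psi(\Lambda_\tau P)\le-(N-1)\quad\text{for almost every }\tau. \tag{7}
$$

Write $p_i$ for the vectors at time $\tau$, and put $c_i=\langle p_i,u\rangle^2/|p_i|^2\in[0,1]$. Each inner product $\langle p_i,p_j\rangle$ is affine in $e^{-2\tau}$. So, apart from finitely many times, the set of acute pairs is locally constant.

The flow has generator $uu^\top-I$. Hence $(\log|p_i|)'=c_i-1$. For an acute pair, $(\log|p_i\wedge p_j|)'$ is the trace of the generator compressed to their plane, which is at most $-1$. Therefore
$$
(\log t_{ij})'\le1-c_i-c_j\quad\text{for acute pairs},
$$
and the derivative is zero for the other pairs.

The acute edges of $\Gamma$ form some cycles and $k$ paths. We count an isolated vertex as a path whose two ends coincide. There are then $N-k$ acute edges. If $a_\nu,b_\nu$ are the ends of the $\nu$-th path, summation gives
$$
(\log\Psi_\Gamma)'\le-N-k+\sum_{\nu=1}^k(c_{a_\nu}+c_{b_\nu}). \tag{8}
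$$
For $k=1$, this is at most $-(N-1)$.

We also need the inequality
$$
\sum_{i\in I}c_i\le2\quad\text{if }I\text{ contains no acute pair}. \tag{9}
$$
To prove it, let $\hat p_i=p_i/|p_i|$ and consider the $i\in I$ with $\langle\hat p_i,u\rangle>0$. Summing over them, put $v=\sum\langle\hat p_i,u\rangle\hat p_i$ and $q=\sum c_i$. The cross terms in $|v|^2$ are nonpositive, so $q=\langle v,u\rangle\le|v|\le\sqrt q$. Thus $q\le1$. The indices with $\langle\hat p_i,u\rangle<0$ are treated in the same way.

To obtain (7), it is enough to bound (8) for a minimizing path or partition, and for each term that attains the inner maximum.

*Case $F_1\le F_2$.* Take a minimizing path and delete its non-acute edges, leaving $k$ paths. The case $k=1$ is done. If $k\ge2$, ends of different paths never form an acute pair. Otherwise we could join those ends, append the remaining paths, and decrease $F_1$.

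If $k\ge3$, apply (9) to the $a_\nu$ and to the $b_\nu$. Then (8) is at most $-N-k+4\le-(N-1)$.

If $k=2$, call the paths $\pi,\pi'$. The inequality $w(\pi)w(\pi')=F_1\le F_2$ forces $\max(e(\pi),e(\pi'))=1$, say $e(\pi)=1$. The two ends of $\pi$ and one end of $\pi'$ are then three distinct indices with no acute pair. By (9), the sum in (8) is at most $3$, and (8) is at most $-(N-1)$.

*Case $F_2<F_1$.* Take a minimizing partition with $e(\pi)\ge e(\pi')$. Concatenating the two paths shows that $F_1\le w(\pi)w(\pi')$, so $e(\pi)<1$.

Suppose that one of the paths has a non-acute edge. Close this path into a cycle and delete that edge. This multiplies its value $w$ by at most $e(\pi)$. Concatenating with the other path gives $F_1\le F_2$, a contradiction.

Thus $\Gamma$ consists of one cycle and one path, and all its edges are acute. This is the case $k=1$ of (8), and (7) follows. ∎

### 3.4 Proof of Theorem 2

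Fix a network equal to $f$ on $\Omega$, and take the data of Definition 1. Choose $x\in U$ so that, near $x$ in $U$, every coordinate of every $z_l$ is affine and is either identically zero or nowhere zero.

The one-sided derivatives at $x$ in a direction $v$ satisfy
$$
\dot z_1=W_1v,\qquad \dot z_{l+1}=W_{l+1}\sigma_l(\dot z_l).
$$
Here $\sigma_l$ acts on a coordinate as the identity, as multiplication by $\alpha$, or as $\sigma$, according to whether that coordinate of $z_l(x)$ is positive, negative or zero.

Let $E_0=E$, $\tilde E_l=W_lE_{l-1}$ and $E_l=\sigma_l(\tilde E_l)$. By the choice of $x$, vectors in $\tilde E_l$ vanish in the coordinates where $z_l(x)$ vanishes. So $\sigma_l$ is a linear contraction on $\tilde E_l$, and
$$
\sigma_l(v+e)=\sigma_l(v)+\sigma_l(e)\qquad(e\in\tilde E_l).
$$
Consequently, $\sigma_l$ induces a homogeneous $1$-Lipschitz map between the quotient spaces, which we identify with $\tilde E_l^\perp$ and $E_l^\perp$. All the spaces $E_l,\tilde E_l$ have dimension $r-1$, because $A$ is injective. In orthonormal bases adapted to them,
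$$
W_l=\begin{pmatrix}A_l&C_l\\0&M_l\end{pmatrix}.
$$

Following $(r-1)$-dimensional volume along $E$ gives
$$
\prod_l|\det A_l|\ge\sqrt{\det A^\top A}=:\kappa_1>0, \tag{10}
$$
where empty determinants equal one.

Let $P$ and $P'$ be the tuples $(p_i)$ modulo $E$ and $(p_i')$ modulo $AE$. The induced maps carry $P$ to the spread tuple $P'$. They are homogeneous, so $P$ and all intermediate tuples are spread. Lemma 4 gives
$$
\prod_l s_1(M_l)^{N+1}s_2(M_l)^{N-1}\ge\Psi(P')/\Psi(P)=:\kappa_2>0. \tag{11}
$$
Neither $\kappa_1$ nor $\kappa_2$ depends on the network.

For $s,a>0$, the inequality $\log(s/a)\le s/a-1$ implies
$$
s^2\ge a^2+2a^2\log(s/a)+(s-a)^2. \tag{12}
$$
Apply (12) to the singular values of $A_l$ with $a=1$, and to $s_1(M_l),s_2(M_l)$ with $a=s_+,s_-$.

Let $W_l^*\in\mathcal W_{r,N}$ be obtained from $W_l$ by deleting $C_l$, replacing the singular values of $A_l$ by ones, and replacing those of $M_l$ by $s_+,s_-,0,\dots$. Using (2), we get
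$$
\|W_l\|_F^2\ge r-1+\rho_N+2\log|\det A_l|+\frac{\rho_N}{N}\log\big(s_1(M_l)^{N+1}s_2(M_l)^{N-1}\big)+\|W_l-W_l^*\|_F^2 .
$$
Summing over $l$ and using (10) and (11) proves the theorem, with $C_f=-2\log\kappa_1-\frac{\rho_N}{N}\log\kappa_2$. ∎

**Remark 2.** Suppose that $f$ is affine and injective on an $r$-dimensional cell. Taking $U$ inside this cell and using only (10) and (12) recovers the Jacobian bound $R_L\ge rL-O(1)$ of [7, 8].

### 3.5 Splitting a dilation of a cone

For a finite abstract simplicial complex $K$ with vertex set $V$, let
$$
C(K)=\{x\in\mathbb R_+^V:\operatorname{supp}x\in K\}.
$$
Let $C_1(K)$ and $|K|$ be the subsets where $\sum_v x_v\le1$ and $\sum_v x_v=1$. The set $C(K)$ is invariant under independent positive rescalings of the coordinates. This allows us to amplify different coordinates at different times.

Let $\mathcal K(r,N)$ be the class of complexes in which all faces have at most $r$ vertices, and each face with $r-1$ vertices lies in at most $N$ faces with $r$ vertices. The empty set counts as a face. For $r\ge2$, this class is closed under disjoint unions, and the link $\operatorname{lk}v$ of a vertex belongs to $\mathcal K(r-1,N)$. Dropping the coordinate $x_v$ identifies the closed star of $v$ in $|K|$ with $C_1(\operatorname{lk}v)$.

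**Lemma 5.** *Let $K\in\mathcal K(r,N)$ with $r\ge2$. For every integer $Q>r$, there are a subdivision $K'$ with $O(Q^r)$ vertices and sets $G_1,\dots,G_Q$ of its vertices such that:*

1. *each vertex is missing from at most $r$ of the sets;*
2. *each component of the induced subcomplex $K'[G_j]$ lies in the star of a vertex of $K$.*

*Proof.* Put $t_j=j/(rQ)$ for $j=1,\dots,Q$. Cut $|K|$ by all hyperplanes $x_v=t_j$, and let $K'$ be the barycentric subdivision of the resulting cell complex. Each simplex of $K$ yields at most $(2Q+2)^r$ cells, which bounds the number of vertices.

Let $G_j$ consist of the vertices at which no original coordinate $x_v$ equals $t_j$. A point has at most $r$ nonzero coordinates, which proves the first claim.

No function $x_v-t_j$ takes both signs on a simplex of $K'$. Each therefore has a constant nonzero sign on a component of $K'[G_j]$. Since $\max_vx_v\ge1/r\ge t_j$, some $x_v$ is positive on the whole component. This proves the second claim. ∎

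**Lemma 6.** *Let $N\ge2$ and $K_1,\dots,K_m\in\mathcal K(r,N)$. The disjoint union of the sets $C_1(K_i)$ has rate $r-1+\rho_N$.*

*Proof.* We use induction on $r$. The case $r=1$ is Lemma 3. Let $r\ge2$, put $c=r-2+\rho_N$, and fix $\varepsilon>0$.

Let $K$ be the disjoint union of the $K_i$. We may assume that it has a vertex. Apply Lemma 5, let $J$ be the number of vertices of $K'$, and put
$$
\mu=\frac1{QJ},\qquad g=\mu^{-r/(Q-r)}>1.
$$
Since $\log J=O(\log Q)$, we have $g\to1$ and $J\mu^2\to0$ as $Q\to\infty$. Fix $Q$ so large that
$$
g^2(c+1+2\varepsilon)+J\mu^2\le c+1+3\varepsilon. \tag{13}
$$

The subdivision induces a homogeneous PL bijection $C(K)\to C(K')$ that preserves the sum of coordinates. Our disjoint union therefore has a PL injection into
$$
Y=C_1(K')\times\{0,2,\dots,2(m-1)\}.
$$

Each $|K'[G_j]|$ has a PL injection into a disjoint union of stars of $K$, so it has rate $c$ by induction. Choose a PL injection $e_j$ of this set and a block $B_j$ of $\sigma$-units that fixes its image, with weight at most $c+\varepsilon$ per layer on average. Let $T$ be a common multiple of the lengths of these blocks.

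We construct $Q$ rounds. Round $j$ receives a pair $(x,\ell)$ with
$$
x\in C(K'),\qquad \sum_vx_v\le H,\qquad \ell\in\{0,2H,\dots,2(m-1)H\},
$$
where $H=g^{(j-1)T}$. It multiplies $\ell$ and the coordinates in $G_j$ by $g^T$, and the other coordinates by $\mu^T$. Its output is thus a valid input for the next round. A round has three stages.

*Encoding.* Let $x_G$ be the restriction of $x$ to $G_j$, and let $h$ be the sum of its coordinates. For a small $\delta>0$, compute
$$
u=h+\ell,\qquad z=\delta h\,e_j(x_G/h),
$$
with $z=0$ if $h=0$, and keep a copy of $x$. The map $x_G\mapsto(h,z)$ is a homogeneous PL injection on $C(K'[G_j])$. We can recover $h$ from $u$ by
$$
h=u_++2\sum_{k=1}^{2m-2}(-1)^k(u-kH)_+. \tag{14}
$$
We also compute the auxiliary units $\sigma(\pm\sqrt\delta\,(u-kH))$ for $0\le k\le2m-2$. By (3) and (14), $\delta h$ is a linear combination of them with coefficients $O(\sqrt\delta)$.

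*Transport.* This stage has $T$ layers. Each layer copies $u$, recomputes the auxiliary units from $u$, and applies
$$
z\mapsto\sigma(Wz+\delta h\,b).
$$
Here $(W,b)$ runs cyclically through the layers of $B_j$, and $\delta h$ is read from the auxiliary units of the preceding layer. By Proposition 1, the $T$ layers return $u$ and $z$ unchanged.

Their average weight is at most $1+(c+\varepsilon)+O(\delta)$, with a constant independent of $T$ and $H$. Fix $\delta$ so that this is at most $c+1+2\varepsilon$ for all $j$.

Now apply the gain $g$ of Proposition 1 to these layers. In parallel, multiply the copy of $x$ by $\mu$ in each layer. The stage outputs $(g^Tu,g^Tz,\mu^Tx)$. By (13), its weight is at most $(c+1+3\varepsilon)T$.

*Decoding.* Formula (14), with $g^TH$ in place of $H$, yields $g^Th$ and hence $g^T\ell$. The homogeneous inverse of $x_G\mapsto(h,z)$ yields $g^Tx_G$. The remaining coordinates are read from $\mu^Tx$.

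In the encoding and decoding stages, $T$ and $H$ occur only in the biases. These stages thus have length and weight independent of $T$.

After $Q$ rounds, every coordinate has been multiplied by a fixed factor of at least $(g^{Q-r}\mu^r)^T=1$. One diagonal layer with entries in $(0,1]$ restores the input. The resulting block fixes $Y$ pointwise, has length $QT+O(1)$, and has weight at most $(c+1+3\varepsilon)QT+O(1)$. Letting $T\to\infty$ completes the induction. ∎

### 3.6 Proof of Theorem 1

*Lower bounds.* Let $f$ be one of the functions in the first statement. It is PL and injective on $\Omega$.

If $N\ge3$, take a generic point of an $(r-1)$-dimensional face shared by $N$ sheets. For a cone, choose it in the interior of the cube. Near this point $f$ is affine on each sheet, and injectivity shows that $f$ has an $(r,N)$-book. Theorem 2 gives
$$
\liminf_L R_L/L\ge r-1+\rho_N.
$$
For $N=2$, the same bound follows from Remark 2.

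A bias-free network that equals the identity on $\Omega$ equals it on $\mathbb R_+\Omega$. So the lower bound also applies to the second statement.

*Upper bound with biases.* A triangulation of $X$ gives a homogeneous PL bijection from $X$ to $C(K)$ for some $K\in\mathcal K(r,N)$. After scaling, it maps $\Omega$ into $C_1(K)$. Thus $\Omega$ has rate $r-1+\rho_N$ by Lemma 6, or by Lemma 3 if it is a forest. Since $f$ factors through $\Omega$, Proposition 1 gives the matching upper bound.

*Upper bound without biases.* Let $X=\mathbb R_+\Omega$ and $r\ge2$. Run the proof of Lemma 6 with $m=1$. Then $\ell=0$ and $u=h$, so we can omit the auxiliary units and feed $\delta hb$ directly from $u$. The transport stage now has no biases. Its units that carry $h$ and $x$ are nonnegative, so they may use $\sigma$.

Encoding and decoding are homogeneous PL maps and also need no biases. Replace their identity units, and those of the final diagonal layer, by pairs of $\sigma$-units using (3). This changes the weight of the block by an amount bounded independently of $T$.

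By homogeneity, the block acts as the identity on the whole cone. Repeat it between fixed bias-free networks for $X\to C(K')$ and its inverse, and adjust the depth by (3). This gives the upper bound $r-1+\rho_N$. ∎

## 4 Discussion

First, the formula needs a global correction for general polyhedra when biases are allowed. The boundary of a triangle in $\mathbb R^2$ is one-dimensional and has no branching, but its cost is $2$. Indeed, a network that fixes the boundary maps the triangle onto a set containing the triangle, by degree theory. Its Jacobian determinant has absolute value at least one somewhere, and the argument of Remark 2 gives $R_L\ge2L$. Identity layers give the matching upper bound. We have not determined the cost of every polyhedron with biases, or of every non-injective function. For these, Theorem 2 provides only a lower bound.

Second, Theorem 2 complements the bottleneck theorem of [8]. That theorem assumes a cost of $kL+O(1)$, where $k$ is the rank of a Jacobian. Theorem 2 shows that this is impossible if the function has a $(k,N)$-book. On branching cones, nearly optimal layers instead stretch one direction by $s_+$ and shrink another by $s_-$. For three rays these factors are $2^{1/6}$ and $2^{-1/3}$. Since $s_+^2/s_-^2=(N+1)/(N-1)$, the limiting singular values determine both the dimension of the data and its branching number.

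Finally, our results concern exact representation, as in the definition of $R_\infty$. The lower bound uses the behavior of the function arbitrarily close to a branching face. We make no claim about approximate fits or finite samples. Gradient methods on homogeneous networks are related to norm minimization [9, 12], but whether they find the oscillating solutions constructed here remains open.

## 5 Conclusion

Treating a feedforward network as a splitting scheme turns the infinite-depth representation cost into a question about dissipative dynamics. For polyhedral cones and forests, a periodic planar map and a matching potential show that the cost is exactly $r-1+\rho_N$, and they determine the singular values of nearly optimal networks. On these data sets, weight decay at infinite depth measures the dimension and the branching in codimension one.
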